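# The Exact Size of the Smoothness Obstruction in Deep ReLU Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a ReLU loss jumps at activation boundaries, so it is not Lipschitz. We determine the size of these jumps in deep networks. For depth $L$, the largest jump within distance $R$ of a Gaussian initialization is asymptotic to
$$\big(8\sqrt3/\pi\big)^{1/3}\,\|r\|_3\,\big((1^2+\dots+L^2)R\big)^{1/3},$$
where $r$ is the vector of initial residuals. The formula holds for small radii, down to the distance to the nearest boundary, and for depth up to the width, both up to logarithmic factors. We also find the asymptotic linearization error, and the optimal order of the smoothness constant of any smooth surrogate.

## 1 Introduction

Stability bounds for gradient methods commonly start from a Lipschitz gradient [1]. Katende [2, Theorem 1] shows that this assumption fails for one ReLU neuron and one datum with a nonzero label. He also remarks that the mechanism persists in larger networks. This does not say how large the failure is, or whether it occurs near the parameters at which training starts.

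Upper bounds on the failure are central to the theory of wide networks. For one hidden layer, the gradient changes by at most a multiple of the cube root of the radius [3, 4]. For depth $L$ and perturbations of spectral norm $\omega$ in each layer, Allen-Zhu, Li and Song [5, Theorem 5] bound the relative change of the output gradient by $\tilde O(L^3\omega^{1/3})$. In our normalization, they bound the linearization error by $\tilde O(L^3\omega^{4/3})$. Li, Lei, Guo and Ying [6] improve the latter to $\tilde O(L^{8/3}\omega^{4/3})$. These works treat the outer layers slightly differently from us, and their estimates are one-sided.

We prove the following:

1. an asymptotic formula, with its constant, for the largest gradient jump, the largest gradient change and the largest linearization error in a ball (Theorem 1);
2. matching bounds on the smoothness constant of an arbitrary surrogate (Proposition 1);
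3. the true orders $L^{2/3}\omega^{1/3}$ and $L^{5/3}\omega^{4/3}$ of the two quantities above, without logarithmic factors (Proposition 2).

Counting small preactivations, and bounding products of layers on coordinate blocks and sparse vectors, are ideas used in [5]. We also use Gaussian conditioning, the net argument for restricted isometries [7], and a martingale estimate for distances in the spirit of [5, 8]. The main additional step shows that almost all small preactivations, across all layers and inputs, can be moved independently at an explicit quadratic cost.

## 2 Setup and Notation

Fix unit vectors $x_1,\dots,x_n$ with $|\langle x_i,x_{i'}\rangle|<1$ for $i\ne i'$. Let $\sigma(t)=\max\{0,t\}$. The network has $L$ hidden layers of width $m$:
$$h^i_0=x_i,\qquad z^i_\ell=W_\ell h^i_{\ell-1},\qquad h^i_\ell=\sigma(z^i_\ell),\qquad f_i=W_{L+1}h^i_L\in\mathbb R .$$
The parameter $\theta=(W_1,\dots,W_{L+1})$ carries the Euclidean norm. The initialization $\theta_0$ has independent $N(0,2/m)$ entries, and $B_R$ is the open ball of radius $R$ around it. The loss is
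$$\mathcal L(\theta)=\sum_i\psi_i(f_i(\theta)),$$
where each $\psi_i$ has a locally Lipschitz derivative. Put $r_i=\psi_i'(0)$ and assume $r\ne0$. For the square loss, $-r$ is the label vector. Linear $\psi_i$ give statements about the network output itself.

**Backpropagation.** Suppressing the input index, set
$$D_\ell=\operatorname{diag}(1\{z_\ell>0\}),\qquad v_{L+1}=1,\qquad b_\ell=W_{\ell+1}^\top v_{\ell+1},\qquad v_\ell=D_\ell b_\ell .$$
We define $\nabla_{W_\ell}f=v_\ell h_{\ell-1}^\top$, and $\nabla\mathcal L$ by the chain rule. These are the classical gradients on the set $\Omega$ where no preactivation vanishes. From now on, quantities written without an argument are evaluated at $\theta_0$.

**Gates.** A *gate* is a triple $\gamma=(i,\ell,j)$, consisting of an input $i$ and a hidden neuron $(\ell,j)$. Thus $z$ and $b$ are vectors indexed by gates, and $D$ is a diagonal operator on such vectors. In a sum over gates, $\ell$ is the layer of $\gamma$. We write $y_T$ for the restriction of $y$ to $T$, extended by zero. Let $(Ky)_\gamma=\ell y_\gamma$, and define the dual norms
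$$|y|_+^2=\sum_\gamma \ell y_\gamma^2,\qquad |y|_-^2=\sum_\gamma y_\gamma^2/\ell .$$

**Propagators.** For one input, put $\Psi_{\ell,k}=D_\ell W_\ell\cdots D_{k+1}W_{k+1}$, with $\Psi_{k,k}=I$. Let $N$ be the strictly lower triangular block matrix with $N_{\ell,k}=W_\ell\Psi_{\ell-1,k}$ for $1\le k<\ell\le L$, and let $\Phi=I+ND$. The derivative of $\theta\mapsto z(\theta)$ at $\theta_0$ is given, input by input, by
$$J\Delta=\Phi\,(\Delta_\ell h_{\ell-1})_{\ell\le L}.$$

**Conventions.** Throughout,
$$\Lambda=\log m,\qquad 1\le L\le m/\Lambda^{16},\qquad \varepsilon=\Lambda^{-2},\qquad s=\lfloor m/(L\Lambda^6)\rfloor,\qquad S=\sum_{\ell=1}^L\ell^2 .$$
The positive constants $c,C$ depend only on the inputs and the $\psi_i$, and $m$ is large in terms of these. A term $o(1)$ tends to zero as $m\to\infty$, uniformly in $L$ and $R$. An event is *overwhelmingly likely* if its probability is at least $1-e^{-c\Lambda^2}$.

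## 3 The smoothness obstruction and its exact size

### 3.1 Setting and quantities under test

We measure the gradient jump at $\theta$ by the diameter of the Clarke subdifferential $\partial_C\mathcal L(\theta)$. This set is the convex hull of the limits of gradients at nearby points of differentiability, and any null set of such points may be discarded [9, Theorem 2.5.1]. The linearization error is
$$\mathcal R(\theta)=\mathcal L(\theta)-\mathcal L(\theta_0)-\langle\nabla\mathcal L(\theta_0),\theta-\theta_0\rangle .$$
We consider radii in the interval
$$\mathcal I=[R_{\min},R_{\max}]=\big[\Lambda^{12}(Lm)^{-3/2},\ \Lambda^{-12}L^{-3}\big].$$
It is nonempty exactly when $L\le m/\Lambda^{16}$.

### 3.2 A cube-root law for the gradient map

**Theorem 1 (Exact failure of smoothness).** *It is overwhelmingly likely that the following hold for all $R\in\mathcal I$.*

*(i) Both $\sup_{\theta\in B_R}\operatorname{diam}\partial_C\mathcal L(\theta)$ and $\sup_{\theta\in B_R}\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta_0)\|$ equal*
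$$(1+o(1))\Big(\frac{8\sqrt3}{\pi}\Big)^{1/3}\|r\|_3\,S^{1/3}R^{1/3}.$$

*(ii) Both $\sup_{B_R}\mathcal R$ and $-\inf_{B_R}\mathcal R$ equal*
$$(1+o(1))\Big(\frac{27}{32\pi}\Big)^{1/3}\|r\|_3\,S^{1/3}R^{4/3}.$$

The proof uses three lemmas about the initialization and one deterministic perturbation lemma.

We reveal $W_1,W_2,\dots$ in order. Some $h^i_\ell$ vanishes with probability at most $nL2^{-m}$, and we stop all martingales if this happens. Otherwise $\theta_0\in\Omega$ almost surely. We use the maximal Bernstein inequality in the following form.

> **(B)** Suppose martingale differences $X_\ell$ satisfy $\mathbb E[e^{tX_\ell}\mid\text{past}]\le e^{t^2\kappa_\ell}$ for $|t|\le cm/L$, where the $\kappa_\ell$ are deterministic and $\sum\kappa_\ell\le CL/m$. For $0<\eta\le1$, all partial sums lie in $[-\eta,\eta]$, except with probability $2e^{-c\eta^2m/L}$.

**Lemma 1 (Forward propagation).** *Fix an input, a layer $k\ge0$, and deterministic vectors $e_k,\dots,e_L$ with $\sum\|e_\ell\|^2=1$. Suppose $e_{k+1},\dots,e_L$ have at most $s$ nonzero entries in total. Put $y_k=e_k$ and $y_\ell=D_\ell W_\ell y_{\ell-1}+e_\ell$. For $\varepsilon\le\eta\le1$, except with probability $Ce^{-c\eta^2m/L}$,*
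$$\Big|\|y_\ell\|^2-\sum_{t=k}^\ell\|e_t\|^2\Big|\le\eta\quad\text{for all }\ell .$$

*Proof.* Stop when $\|y_\ell\|>2$. Given the past, the entries of $D_\ell W_\ell y_{\ell-1}$ are independent copies of
$$\sqrt{2/m}\;1\{\langle g,h_{\ell-1}\rangle>0\}\langle g,y_{\ell-1}\rangle,$$
with $g$ standard Gaussian. They are sub-Gaussian at scale $C/\sqrt m$. By the symmetry $g\mapsto-g$, their second moment is $\|y_{\ell-1}\|^2/m$.

Hence $\|D_\ell W_\ell y_{\ell-1}\|^2-\|y_{\ell-1}\|^2$ satisfies (B) with $\kappa_\ell=C/m$. The cross term $2\langle e_\ell,D_\ell W_\ell y_{\ell-1}\rangle$ satisfies (B) after centering. Its conditional means sum in absolute value to at most
$$C\sum_{\ell>k}\|e_\ell\|_1/\sqrt m\le C\sqrt{s/m}=o(\varepsilon).$$
This proves the estimate up to and including the stopping time. It gives $\|y_\ell\|^2\le2$, so stopping does not occur. ∎

It follows that the bounds
$$\|h_\ell\|^2=1+O(\varepsilon),\qquad \|\Psi_{\ell,k}D_k\|_F^2=(1+O(\varepsilon))\frac m2,\qquad \|\Psi_{\ell,k}\|_{\rm op}\le C\sqrt L \tag{3.1}$$
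are overwhelmingly likely for all inputs and $1\le k\le\ell\le L$. For the first, take $k=0$ and $e_0=x_i$. For the second, let $e_k$ range over the coordinate vectors, and use that $\operatorname{tr}D_k$ is binomial. For the third, split the coordinates into $O(L)$ blocks of size at most $c'm/L$, with $c'$ small. Lemma 1 with $\eta=1$, applied on a $\frac12$-net of each block's unit sphere, bounds the norm on each block by $2\sqrt2$. Cauchy–Schwarz gives the claim.

It is also overwhelmingly likely that $\|W_\ell\|_{\rm op}\le3$ for $\ell\geq 2$. Consequently,
$$\|(Ny)_\ell\|+\|(\Phi y)_\ell\|\le CL\|y\|,\qquad \|N\|_{\rm op}+\|\Phi\|_{\rm op}\le CL^{3/2}. \tag{3.2}$$

Call a set of gates *admissible* if it has at most $s$ elements and contains at most one gate of each neuron. Any set of at most $s$ gates of one input is admissible.

**Lemma 2 (Sparse isometry).** *The following are overwhelmingly likely.*

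*(a) If $u$ has admissible support, then $\|J^\top u\|^2=(1+O(\varepsilon))|u|_+^2$. Moreover, each layer of $J^\top u$ has Frobenius norm at most $C\|u\|$.*

*(b) If $u$ and $e$ are each supported on at most $s$ gates of one input, then $|\langle u,Ne\rangle|\le\varepsilon L^{-1/2}\|u\|\|e\|$.*

*Proof.* (a) First fix $u$ with $|u|_+=1$. Let
$$A^i_t\Delta=\sum_{k\le t}\Psi^i_{t,k}D^i_k\Delta_kh^i_{k-1}$$
be the derivative of $h^i_t$. By (3.1),
$$\|A^i_t\|_F^2=(1+O(\varepsilon))tm/2,\qquad \|A^i_t\|^2_{\rm op}\le CtL .$$
Let $X_t$ be the gradient of $\sum_{\ell\le t}\sum_i\langle u^i_\ell,z^i_\ell(\theta)\rangle$ at $\theta_0$. Then $X_L=J^\top u$, and
$$X_t=X_{t-1}+\alpha_t+\xi_t,\qquad \alpha_t=\sum_iu^i_t(h^i_{t-1})^\top,\qquad \xi_t=\sum_i(A^i_{t-1})^\top W_t^\top u^i_t .$$
Here $\alpha_t$ lies in layer $t$, while $X_{t-1}$ and $\xi_t$ lie in earlier layers. Therefore
$$\|X_t\|^2-\|X_{t-1}\|^2=\|\alpha_t\|^2+\|\xi_t\|^2+2\langle X_{t-1},\xi_t\rangle .$$

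Stop before step $t$ if $\|X_{t-1}\|>2$, or if (3.1) fails in the layers already revealed. For distinct $i$, the vectors $u^i_t$ have disjoint supports. Thus $\|\alpha_t\|^2=(1+O(\varepsilon))\|u_t\|^2$, and the vectors $W_t^\top u^i_t$ are independent. Given the past, $\xi_t$ is a centered Gaussian vector whose covariance $\Sigma_t$ satisfies
$$\operatorname{tr}\Sigma_t=(1+O(\varepsilon))(t-1)\|u_t\|^2,\qquad \|\Sigma_t\|_{\rm op}\le C(L/m)\,t\|u_t\|^2 .$$
Since $\sum t\|u_t\|^2=1$, inequality (B) applies to $\|\xi_t\|^2-\operatorname{tr}\Sigma_t$ and to $\langle X_{t-1},\xi_t\rangle$. So, on the event (3.1) and outside an event of probability $Ce^{-c\varepsilon^2m/L}$, stopping does not occur and $\|X_L\|^2=1+O(\varepsilon)$.

For a single layer $k$, normalize by $\|u\|=1$ and project the recursion onto that layer. For $t>k$, the covariance now has trace $(1+O(\varepsilon))\|u_t\|^2$ and norm at most $C(L/m)\|u_t\|^2$. The same argument bounds the projection by $2$.

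Finally, take a $\frac14$-net of the relevant unit sphere on each admissible support. There are at most $e^{Cs\Lambda}$ net points, and $s\Lambda=o(\varepsilon^2m/L)$, so a union bound covers them all. The norm of a quadratic form or linear map is at most twice its maximum on such a net. This proves (a).

(b) For fixed unit vectors, $\langle u,Ne\rangle=\sum_{\ell\ge2}\langle u_\ell,W_\ell y_{\ell-1}\rangle$, with $y$ as in Lemma 1 for $k=1$. Stopped when $\|y_\ell\|>2$, this sum has conditionally centered Gaussian increments of total variance at most $8/m$. With Lemma 1, it exceeds $\varepsilon/(2\sqrt L)$ in absolute value with probability at most $Ce^{-c\varepsilon^2m/L}$. The same net argument, applied to pairs, proves (b). ∎

By duality, every admissible set $T$ satisfies
$$|(J\Delta)_T|_-\le(1+C\varepsilon)\|\Delta\|\quad\text{for all }\Delta. \tag{3.3}$$

**Lemma 3 (Gates near a boundary).** *The following are overwhelmingly likely.*

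*(a) All $|f_i|$ and $|b_\gamma|$ are at most $C\Lambda/\sqrt m$, and $\|v^i_\ell\|=1+O(\varepsilon)$.*

*(b) For $\Lambda^8/(Lm)\le t\le1$, at most $CLmt$ gates satisfy $|z_\gamma|\le t/\sqrt m$. At most $C(L^2mt^2+\Lambda^2)$ neurons have two or more such gates.*

*(c) For each input, either sign, $\nu\in\{0,1,2\}$ and $\Lambda^7/(Lm)\le\lambda L\le\Lambda^{-7}$,*
$$\sum_{\gamma:\ |z_\gamma|\le\pm\lambda\ell b_\gamma}\ell b_\gamma^2\Big(\frac{|z_\gamma|}{\lambda\ell|b_\gamma|}\Big)^\nu=(1+o(1))\frac{4\lambda S}{\pi(\nu+1)},$$
*where the sum runs over gates of that input. This remains true if the sum and $S$ are both restricted to $\ell>L/2$.*

*(d) If $R\in\mathcal I$ and $U$ is a set of gates of one input with $|z_U|_-\le2R$, then $|b_U|_+\le CLR^{1/3}$.*

*Proof.* (a) Fix an input. Given the hidden layers, $f$ and $v_\ell=(\Psi_{L,\ell}D_\ell)^\top W_{L+1}^\top$ are centered Gaussian. By (3.1), $f$ has variance at most $C/m$, and the covariance of $v_\ell$ has trace $1+O(\varepsilon)$ and norm at most $CL/m$. This gives the bounds on $f$ and $v_\ell$.

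Put $\hat h_\ell=h_\ell/\|h_\ell\|$ and $\Pi_\ell=\hat h_\ell\hat h_\ell^\top$. Using independent copies $\tilde W_\ell$ of the weights, define
$$\zeta_\ell=\sqrt{m/2}\,W_\ell\hat h_{\ell-1},\qquad G_\ell=W_\ell(I-\Pi_{\ell-1})+\tilde W_\ell\Pi_{\ell-1}.$$
Given the past, $\zeta_\ell$ is standard Gaussian, $G_\ell$ has the law of $W_\ell$, and the two are independent. Hence all the $\zeta_\ell$ and $G_\ell$ are independent. The forward pass depends only on $\zeta$. Since $\langle z_{\ell+1},v_{\ell+1}\rangle=f$, with $z_{L+1}=f$, we have
$$b_\ell=\frac{f}{\|h_\ell\|}\hat h_\ell+(I-\Pi_\ell)G_{\ell+1}^\top v_{\ell+1}.$$
By downward induction, $v_{\ell+1}$ depends only on $\zeta$ and $G_{\ell+2},\dots,G_{L+1}$. Thus
$$G_{\ell+1}^\top v_{\ell+1}=\sqrt{2/m}\,\|v_{\ell+1}\|\,g_\ell,$$
where the $g_\ell$ are independent standard Gaussian vectors, independent of $\zeta$. If a vector to be normalized in this construction is zero, use a fixed unit vector instead.

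It is overwhelmingly likely that all entries of $\zeta$ and $g$, and all $\langle\hat h_\ell,g_\ell\rangle$, are at most $\Lambda$ in absolute value. Then $\|\hat h_\ell\|_\infty\le C\Lambda/\sqrt m$ for $\ell\ge1$, and
$$\sqrt{m/2}\,z_\gamma=(1+O(\varepsilon))\zeta_\gamma,\qquad \sqrt{m/2}\,b_\gamma=g_\gamma+O(1/\Lambda). \tag{3.4}$$
This completes (a).

(b) We first show that, for $i\ne i'$,
$$\operatorname{dist}(h^i_\ell,\mathbb Rh^{i'}_\ell)\ge c/L. \tag{3.5}$$
For $\ell=0$ this holds by assumption. Fix $\tau\in[0,4]$ and put $d_\ell=\|h^i_\ell-\tau h^{i'}_\ell\|$, so that $d_0\ge c$. Let $Y_\ell=d_\ell^2/d_{\ell-1}^2$, and let $\mu_\ell$ be its conditional mean. With $Z=\langle g,h^i_{\ell-1}\rangle$ and $Z'=\langle g,\tau h^{i'}_{\ell-1}\rangle$, symmetry gives
$$\mu_\ell d_{\ell-1}^2=2\mathbb E(\sigma(Z)-\sigma(Z'))^2=d_{\ell-1}^2-2\mathbb E\big[|ZZ'|\,1\{ZZ'<0\}\big].$$
On $\{ZZ'<0\}$ we have $2|ZZ'|\le(Z-Z')^2/2$, so $1-\mu_\ell\le\frac12$. Polar coordinates also give $1-\mu_\ell\le\varphi/\pi$, where $\varphi$ is the angle between the two vectors. If $d_{\ell-1}<\frac12\le\|h^i_{\ell-1}\|$, then $\varphi\le\pi d_{\ell-1}$. Hence, on (3.1),
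$$1-\mu_\ell\le\min\{d_{\ell-1},\tfrac12\}.$$

Given the past, $Y_\ell-\mu_\ell$ is an average of $m$ independent centered subexponential variables of bounded scale. It is therefore overwhelmingly likely that all $|Y_\ell-\mu_\ell|\le\Lambda/\sqrt m$. By (B), we may also assume that all sums of $(Y_\ell-\mu_\ell)/\mu_\ell$ over intervals lie in $[-1,1]$. Taking logarithms, and using $L\Lambda^2/m=o(1)$, gives
$$\log(d_\ell^2/d_k^2)\ge-2-2\sum_{t=k}^{\ell-1}\min\{d_t,\tfrac12\}.$$
Take the last $k\le\ell$ with $d_k\ge\min\{d_0,1/L\}$. The sum is then at most $3/2$, so $d_\ell\ge c/L$. For $\ell\ge1$, the multiplier attaining the distance in (3.5) lies in $[0,4]$. A union bound over $\tau\in[0,4]\cap m^{-1}\mathbb Z$ proves (3.5).

Given a past on which (3.1) and (3.5) hold, the neurons of the next layer are independent. Each $\sqrt m\,z_\gamma$ has density at most $C$. Two such variables at the same neuron have joint density at most $CL$. The stopped counts of neurons with at least one, or at least two, small gates are thus dominated by binomials with $Lm$ trials and success probabilities at most $Ct$ and $CLt^2$. Chernoff's bound at dyadic values of $t$ proves (b).

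(c) Start with $\nu=0$, in the larger range $\Lambda^6/(Lm)\le\lambda L\le\Lambda^{-7}$. By (3.4), the sum lies between the values at $\eta=-C/\Lambda$ and $\eta=C/\Lambda$ of
$$\frac2m\sum_\gamma\ell\,(\pm g_\gamma+\eta)_+^2\;1\big\{|\zeta_\gamma|\le(1+\eta)\lambda\ell(\pm g_\gamma+\eta)_+,\ |g_\gamma|\le\Lambda\big\}.$$
The summands are independent and at most $CL\Lambda^2/m$. We have $\mathbb P(|\zeta_\gamma|\le t)=\sqrt{2/\pi}\,t(1+O(t^2))$ and $\mathbb E(g_\gamma)_+^3=\sqrt{2/\pi}$. So the mean is $(1+o(1))4\lambda S/\pi$, which is at least $cL\Lambda^6/m$.

By Chernoff's bound, a relative deviation of $1/\Lambda$ has probability at most $2e^{-c\Lambda^2}$. A geometric grid of ratio $1+1/\Lambda$ and monotonicity make the estimate uniform in $\lambda$.

If $M(\lambda)$ denotes the sum for $\nu=0$, then the sum for $\nu\ge1$ equals
$$M(\lambda)-\nu\int_0^1x^{\nu-1}M(\lambda x)\,dx.$$
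Use the estimate just proved for $x\ge1/\Lambda$, and monotonicity for smaller $x$. The argument is unchanged for the layers $\ell>L/2$.

(d) Take $\lambda=R^{2/3}/L$. Gates with $|z_\gamma|\le\lambda\ell|b_\gamma|$ contribute at most $C\lambda L^3$ to $|b_U|_+^2$, by (c). The others contribute at most $|z_U|_-^2/\lambda^2$. Both terms are $O(L^2R^{2/3})$. ∎

From now on we work on the event where all these estimates hold. Define
$$F(\theta)=\{\gamma:D_\gamma(\theta)\ne D_\gamma\},\qquad u(\theta)=(D(\theta)-D)b,\qquad e(\theta)=\sigma(z(\theta))-Dz(\theta).$$
The gates in $F(\theta)$ are *flipped*. Both $u(\theta)$ and $e(\theta)$ are supported on them. Each $e_\gamma(\theta)$ is a $1$-Lipschitz function of $z_\gamma(\theta)$. At a flipped gate it equals $|z_\gamma(\theta)-z_\gamma|-|z_\gamma|\ge0$.

**Lemma 4 (Uniform expansion).** *Fix one input and consider only its gates. Let $R\le R_{\max}$, let $\theta,\theta'\in B_R$, and put $\rho=\|\theta-\theta'\|$ and $y=z(\theta)-z(\theta')$. Then:*

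*(a) $|F(\theta)|\le C\varepsilon s$ and $|z_{F(\theta)}|_-\le2R$;*

*(b) $\max_\ell\|y_\ell\|\le CL^{3/2}\rho$, and $\|(y-J(\theta-\theta'))_T\|\le C\varepsilon\rho$ whenever $|T|\le s$;*

*(c) $\|\nabla f(\theta)-\nabla f-J^\top u(\theta)\|\le C(\varepsilon|u(\theta)|_++L^2R)$;*

*(d) $f(\theta)-f(\theta')=\langle\nabla f,\theta-\theta'\rangle+\langle b,e(\theta)-e(\theta')\rangle+O(L^2R\rho)$.*

*Proof.* Put $\Delta=\theta-\theta_0$ and $q_\ell(\theta)=\Delta_\ell(h_{\ell-1}(\theta)-h_{\ell-1})$. Since $h(\theta)-h=D(z(\theta)-z)+e(\theta)$, unrolling the layers gives the exact identities
$$z(\theta)-z=J\Delta+Ne(\theta)+\Phi q(\theta), \tag{3.6}$$
$$f(\theta)-f=\langle\nabla f,\Delta\rangle+\langle b,e(\theta)\rangle+\sum_{\ell\le L+1}\langle v_\ell,q_\ell(\theta)\rangle. \tag{3.7}$$

Assume for the moment that
$$\max_\ell\|z_\ell(\theta')-z_\ell\|\le CL^{3/2}R. \tag{3.8}$$
Let $V$ be a set of at most $s$ gates in layers up to $k$, containing every gate of $F(\theta)\cup F(\theta')$ in layers below $k$. Discard the layers above $k$. Put $Z=|y_V|_-$ and $M=\max_{\ell\le k}\|y_\ell\|$.

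Subtract the identities (3.6) for $\theta$ and $\theta'$. Since $N$ is strictly lower triangular, only $(e(\theta)-e(\theta'))_V$ enters, and its Euclidean norm is at most $\sqrt LZ$. Also,
$$\|q(\theta)-q(\theta')\|\le RM+CL^{3/2}R\rho. \tag{3.9}$$
Now (3.2) and $LR=o(1)$ give $M\le CL^{3/2}(\rho+Z)$. For $|T|\le s$, Lemma 2(b) and (3.2) give
$$\|(y-J(\theta-\theta'))_T\|\le\varepsilon Z+CL^3R(\rho+Z)\le C\varepsilon(\rho+Z).$$
Taking $T=V$ and using (3.3), we get $Z\le2\rho$. Thus (b) holds in the layers up to $k$.

Apply this first with $\theta'=\theta_0$, for which (3.8) is trivial. Order $F(\theta)$ by layer, and let $V$ consist of its first $\min\{s,|F(\theta)|\}$ elements. Take $k=L$ if $V=F(\theta)$, and otherwise let $k$ be the last layer meeting $V$. Then $|z_V|_-\le Z\le2R$. Lemma 3(b), with $t=R_{\max}^{2/3}=\Lambda^{-8}L^{-2}$, gives
$$|V|\le CLmt+4LR^2m/t^2\le CLmt\le C\varepsilon s<s .$$
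Hence $V=F(\theta)$ and $k=L$. This proves (a), and it proves (3.8) throughout $B_R$. Applying the argument again with $V=F(\theta)\cup F(\theta')$ and $k=L$ proves (b). Estimate (3.9) also holds with layer $L+1$ included, so (3.7) and Lemma 3(a) give (d).

For (c), put
$$\tilde u=(D(\theta)-D)b(\theta),\qquad w_\ell=\Delta_{\ell+1}^\top v_{\ell+1}(\theta),\qquad M'=\max_{\ell\le L+1}\|v_\ell(\theta)\|.$$
Then $\|w\|\le RM'$, and the backward recursion gives
$$v(\theta)-v=\Phi^\top(\tilde u+Dw),\qquad b(\theta)-b=N^\top(\tilde u+Dw)+w .$$
Restrict the second identity to $F(\theta)$. Lemma 2(b) gives $\|\tilde u-u(\theta)\|\le\varepsilon L^{-1/2}\|\tilde u\|+CL^{3/2}RM'$, and therefore
$$|\tilde u-u(\theta)|_+\le2\varepsilon|u(\theta)|_++CL^2RM'. \tag{3.10}$$

By (a) and Lemma 3(d) at radius $R_{\max}$, we have $|u(\theta)|_+\le1$. Layer $\ell$ of $J^\top\tilde u$ is $(\Phi^\top\tilde u)_\ell h_{\ell-1}^\top$, so $\|\Phi^\top\tilde u\|\le2|\tilde u|_+$ by Lemma 2(a). The first backward identity now gives $M'\le C+CL^2RM'$. Hence $M'\le C$.

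Finally, layer $\ell$ of $\nabla f(\theta)-\nabla f$ is
$$(v_\ell(\theta)-v_\ell)h_{\ell-1}^\top+v_\ell(\theta)(h_{\ell-1}(\theta)-h_{\ell-1})^\top .$$
The first terms together form $J^\top(\tilde u+Dw)$. The second terms have total norm $O(L^2R)$, by (b). Now (3.2), (3.10) and Lemma 2(a) give (c). ∎

**Proof of Theorem 1.** Put $p=R^{2/3}$, $E=LR^{1/3}$ and $a_\gamma=r_ib_\gamma$. Then
$$\Lambda^8/(Lm)\le p\le\Lambda^{-8}L^{-2},\qquad E^2=L^2p,\qquad L^2R=o(E).$$

*Step 1: one admissible set carries the nonsmoothness.* Call a gate *small* if $|z_\gamma|\le\Lambda^{3/2}p/\sqrt m$. Let $\mathcal G$ consist of the small gates that share their neuron with no other small gate. Let $\mathcal C$ consist of the remaining small gates. By Lemma 3(b), $|\mathcal G|\le CLm\Lambda^{3/2}p\le s$, so $\mathcal G$ is admissible. Moreover,
$$|\mathcal C|\le C(L^2m\Lambda^3p^2+\Lambda^2)\le CLmp/\Lambda^3 .$$
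By Lemma 4(a), at most $CLmp/\Lambda^3$ flipped gates are not small. Each gate has $\ell b_\gamma^2\le CL\Lambda^2/m$. Together with Lemma 3(d), this gives, uniformly on $B_R$,
$$|b_{\mathcal C}|_++|b_{F(\theta)\setminus\mathcal G}|_+=o(E),\qquad |b_{F(\theta)}|_+\le CE. \tag{3.11}$$

Lemma 4(b) and (3.3) give $|e(\theta)-e(\theta')|_-\le C\|\theta-\theta'\|$. By Lemma 4(c,d), each $f_i$ is then $C\sqrt L$-Lipschitz on $B_R$, and $\|\nabla f_i(\theta)\|\le C\sqrt L$. So replacing $\psi_i'(f_i(\theta))$ by $\psi_i'(f_i)$ costs $O(LR)=o(E)$ in gradients, and $o(E)\|\theta-\theta'\|$ in differences of values. Also $\psi_i'(f_i)=r_i+o(1)$.

Sum Lemma 4(c,d) over the inputs, and discard the gates outside $\mathcal G$ by (3.11). Lemma 2(a) then gives, for all $\theta,\theta'\in B_R$,
$$\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta')\|=|(D(\theta)-D(\theta'))a_{\mathcal G}|_++o(E), \tag{3.12}$$
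$$\mathcal R(\theta)-\mathcal R(\theta')=\langle a_{\mathcal G},e(\theta)-e(\theta')\rangle+o(E)\|\theta-\theta'\|. \tag{3.13}$$

Put $Q=4S\|r\|_3^3/\pi$ and $U^\pm(\lambda)=\{\gamma\in\mathcal G:|z_\gamma|\le\pm\lambda\ell a_\gamma\}$. For $\lambda\asymp p/L$, every gate with $|z_\gamma|\le\lambda\ell|a_\gamma|$ is small, by Lemma 3(a). Apply Lemma 3(c) at $\lambda|r_i|$ for each $r_i\ne0$, multiply by $r_i^2$, and sum. Since $Q\lambda\asymp E^2$, removing $\mathcal C$ has a negligible effect. Thus
$$\sum_{\gamma\in U^\pm(\lambda)}\ell a_\gamma^2\Big(\frac{|z_\gamma|}{\lambda\ell|a_\gamma|}\Big)^\nu=(1+o(1))\frac{Q\lambda}{\nu+1},\qquad \nu=0,1,2. \tag{3.14}$$

*Step 2: the preactivations on $\mathcal G$ can be prescribed.* Lemma 4(b) and (3.3) give the constraint
$$|(z(\theta)-z)_{\mathcal G}|_-\le(1+C\varepsilon)R\qquad(\theta\in B_R). \tag{3.15}$$
For the converse, put $Pt=J^\top K^{-1}t$ for $t$ supported on $\mathcal G$. By Lemma 2(a), the $\mathcal G\times\mathcal G$ block of $K^{-1/2}JJ^\top K^{-1/2}$ is within $C\varepsilon$ of the identity. So $\|Pt\|\le(1+C\varepsilon)|t|_-$. If $\theta$ and $\theta+Pt$ lie in $B_R$, Lemma 4(b) also gives
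$$|(z(\theta+Pt)-z(\theta))_{\mathcal G}-t|_-\le C\varepsilon|t|_-. \tag{3.16}$$

Fix $\kappa\in(0,\frac12)$. On the ball $|t'|_-\le(1-\kappa/2)R$, the map
$$H(t')=(z(\theta_0+Pt')-z)_{\mathcal G}-t'$$
vanishes at zero and is $C\varepsilon$-Lipschitz. For $|t|_-\le(1-\kappa)R$, the map $t'\mapsto t-H(t')$ is therefore a contraction of that ball. Its fixed point is Lipschitz in $t$. We obtain a continuous map $t\mapsto\Theta(t)\in B_R$ such that
$$z(\Theta(t))_{\mathcal G}=z_{\mathcal G}+t. \tag{3.17}$$

Also, Lemma 4(b) gives $\|h^i_\ell(\theta)\|\ge\frac12$ on $B_R$. There each preactivation is a nonzero linear function of its own row of weights. By Fubini's theorem, $\Omega$ has full measure in $B_R$.

*Step 3: proof of (i).* Choose $\lambda$ with $\frac23Q\lambda^3=R^2$, so that $\lambda\asymp p/L$. For $\theta\in B_R$, let
$$V=\{\gamma\in\mathcal G:z_\gamma(\theta)z_\gamma\le0\}.$$
This set contains every flipped gate of $\mathcal G$, and every gate of $\mathcal G$ whose state is not constant near $\theta$. By (3.12), both the jump at $\theta$ and the gradient change are at most $|a_V|_++o(E)$. Moreover $|z_V|_-\le(1+C\varepsilon)R$, by (3.15). Hence (3.14) gives
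$$|a_V|_+^2\le\sum_{\gamma\in\mathcal G}\Big(\ell a_\gamma^2-\frac{z_\gamma^2}{\lambda^2\ell}\Big)_++\frac{|z_V|_-^2}{\lambda^2}\le(1+o(1))\Big(\frac43Q\lambda+\frac23Q\lambda\Big).$$

For the lower bound, put $\lambda'=(1-\kappa)\lambda$ and $U=U^+(\lambda')\cup U^-(\lambda')$. By (3.14),
$$|z_U|_-^2=(1+o(1))(1-\kappa)^3R^2,\qquad |a_U|_+^2=(1+o(1))\,2Q\lambda'.$$
Let $\theta_*=\Theta(-z_U)$ and $\theta^\pm=\Theta(-(1\pm\eta)z_U)$, for small $\eta>0$. Within $\mathcal G$, exactly the gates of $U$ are flipped at $\theta^+$, none is flipped at $\theta^-$, and no preactivation vanishes at either point. We may move both points arbitrarily slightly into $\Omega$ without changing these facts.

By (3.12), $\nabla\mathcal L(\theta^+)$ is at distance $|a_U|_++o(E)$ from both $\nabla\mathcal L(\theta^-)$ and $\nabla\mathcal L(\theta_0)$, uniformly in $\eta$. As $\eta\to0$, both points tend to $\theta_*$. Thus $\operatorname{diam}\partial_C\mathcal L(\theta_*)\ge|a_U|_+-o(E)$.

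Since $\kappa$ is arbitrary, both suprema are asymptotic to $(2Q\lambda)^{1/2}=(2\sqrt3\,QR)^{1/3}$. This is (i).

*Step 4: proof of (ii).* Now choose $\lambda$ with $4Q\lambda^3=R^2$. For $y=z(\theta)-z$, we have $0\le e_\gamma(\theta)\le(|y_\gamma|-|z_\gamma|)_+$. Young's inequality gives
$$a_\gamma e_\gamma(\theta)\le(a_\gamma)_+\big(\lambda\ell a_\gamma-|z_\gamma|\big)_++\frac{y_\gamma^2}{4\lambda\ell}.$$
Sum over $\mathcal G$ and use (3.13)–(3.15). This gives
$$\mathcal R(\theta)\le(1+o(1))\Big(\frac12Q\lambda^2+\frac{R^2}{4\lambda}\Big)=(1+o(1))\frac32Q\lambda^2 .$$

Conversely, put $\lambda'=(1-\kappa)\lambda$. Let $t_\gamma=-2\lambda'\ell a_\gamma\operatorname{sign}z_\gamma$ on $U^+(\lambda')$, and $t_\gamma=0$ elsewhere. Then $|t|_-^2=(1+o(1))(1-\kappa)^3R^2$, so $\Theta(t)$ is defined. By (3.13), (3.14) and (3.17),
$$\mathcal R(\Theta(t))=\sum_{\gamma\in U^+(\lambda')}a_\gamma\big(2\lambda'\ell a_\gamma-|z_\gamma|\big)+o(ER)=(1+o(1))\frac32Q\lambda'^2 .$$
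So the supremum is asymptotic to $\frac32Q\lambda^2=(27Q/128)^{1/3}R^{4/3}$, as claimed. Replacing each $\psi_i$ by $-\psi_i$ gives the infimum. ∎

**Takeaway (one jump).** To leading order, the largest change of the gradient from its initial value is attained across a single point, where many activation boundaries meet. Its size does not depend on the angles between the inputs.

**Remark 1 (The lower endpoint is optimal up to logarithms).** Let $R=\kappa(Lm)^{-3/2}$ with $\kappa\le1$. By Lemma 4(b) and (3.3), no preactivation moves by more than $2\sqrt LR$ on $B_R$. Given the earlier layers, each preactivation has density at most $C\sqrt m$ on (3.1). A union bound over the $nLm$ gates shows that $B_R\subset\Omega$ with probability at least $1-C\kappa-o(1)$. In that case the ball contains no jump.

### 3.3 How smooth a surrogate can be

Proposition 1 of [2] states that the smoothness constants of smoothed one-neuron losses diverge as the activation approaches ReLU. For deep networks we find the rate, allowing every possible surrogate.

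Let $\beta(R,\delta)$ be the infimum of the Lipschitz constants of $\nabla g$, over all $C^1$ functions $g$ on $B_R$ with $|g-\mathcal L|\le\delta$.

**Proposition 1 (Optimal surrogate smoothness).** *It is overwhelmingly likely that, for all $R\in\mathcal I$ and $0<\delta\le cLR^{4/3}$,*
$$\beta(R,\delta)\asymp L^2R^{2/3}/\delta .$$

*Proof.* We keep the notation of the preceding proof and first record a consequence of (3.11). Let $U\subset\mathcal G$ satisfy $|a_U|_+\le CE$. Let $y$ be supported on $\mathcal G$ and agree with $z$ on $\mathcal G\setminus U$. Then, for $\theta\in B_R$,
$$\langle a_{\mathcal G},e(\theta)\rangle=\langle a_U,\sigma(y)-Dy\rangle+O\big(E\,|z(\theta)_{\mathcal G}-y|_-\big). \tag{3.18}$$
Indeed, only gates in $U\cup F(\theta)$ contribute, so Cauchy–Schwarz applies.

Take $U=U^+(\lambda)$, with $\lambda$ a small constant multiple of $p/L$. By (3.14), $|a_U|_+\asymp E$, and $\theta_*=\Theta(-z_U)$ lies in $B_{R/2}$. Put $t=Ka_U/|a_U|_+$, so that $|t|_-=1$. For $0<\rho\le R/4$, let $\theta^\pm=\theta_*\pm\rho Pt$.

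We have $e(\theta_*)_{\mathcal G}=0$. Apply (3.18) with $y=z(\theta_*)_{\mathcal G}\pm\rho t$, together with (3.13) and (3.16). Since $\sigma(x)+\sigma(-x)=|x|$, we get
$$\mathcal L(\theta^+)+\mathcal L(\theta^-)-2\mathcal L(\theta_*)=\rho|a_U|_++o(E)\rho\ge c_0E\rho \tag{3.19}$$
for a constant $c_0>0$. A surrogate with $\beta$-Lipschitz gradient bounds the left side by $2\beta\rho^2+4\delta$. Taking $\rho=8\delta/(c_0E)$ gives $\beta\ge cE^2/\delta$.

For the upper bound, Theorem 1(i) shows that $\mathcal R$ is $CE$-Lipschitz on $B_R$. Extend it to the whole space by composing with the projection onto the closed ball. Lasry–Lions regularization [10] approximates a bounded $A$-Lipschitz function on a Hilbert space within $\mu A^2$ by a function with $1/\mu$-Lipschitz gradient, for every $\mu>0$. Take $\mu=\delta/(CE)^2$ and add back the affine part of $\mathcal L$. ∎

### 3.4 The regularity that remains

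In place of smoothness, analyses such as [5, 6] use bounds on the set
$$\mathcal W_\omega=\{\theta_0+\Delta:\ \|\Delta_\ell\|_{\rm op}<\omega\text{ for all }\ell\}.$$

**Proposition 2 (Sharp layerwise bounds).** *Let $n=1$ and $\psi_1(t)=t$, so that $\mathcal L=f$. It is overwhelmingly likely that, whenever $2\sqrt L\,\omega\in\mathcal I$,*
$$\sup_{\theta\in\mathcal W_\omega}\frac{\|\nabla f(\theta)-\nabla f(\theta_0)\|}{\|\nabla f(\theta_0)\|}\asymp L^{2/3}\omega^{1/3},\qquad \sup_{\mathcal W_\omega}|\mathcal R|\asymp L^{5/3}\omega^{4/3}.$$

*Proof.* Put $R=2\sqrt L\,\omega$. Since $\|\nabla f(\theta_0)\|\asymp\sqrt L$, we must show that the largest gradient change has order $E$, and that $\sup|\mathcal R|$ has order $ER$.

For one input, $J\Delta$ is unchanged when each $\Delta_\ell$ is replaced by $\Delta_\ell\Pi_{\ell-1}$, whose Frobenius norm is at most $\|\Delta_\ell\|_{\rm op}$. The estimates of $q$ and $w$ in Lemma 4 use only operator norms. That lemma, with $\theta'=\theta_0$, therefore holds on $\mathcal W_\omega$ with
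$$\rho=\Big(\sum_\ell\|\Delta_\ell\|_{\rm op}^2\Big)^{1/2}<R.$$
With Lemma 3(d) and (3.3), it gives $|u(\theta)|_+\le CE$ and $|e(\theta)|_-\le2R$. Parts (c) and (d) of Lemma 4 now give both upper bounds.

For the lower bounds, take $\lambda=\kappa p/L$, and let $U$ be the part of $U^+(\lambda)$ in the layers $\ell>L/2$. By Lemma 3(c), $|b_U|_+^2\asymp\kappa E^2$. Put $t_\gamma=-2\lambda\ell b_\gamma\operatorname{sign}z_\gamma$ on $U$, and $t_\gamma=0$ elsewhere. By Lemma 2(a), each layer of $Pt$ has norm at most
$$C\lambda\|b_U\|\le C\kappa^{3/2}R/\sqrt L.$$
For a small constant $\kappa$, the point $\theta=\theta_0+Pt$ therefore lies in $\mathcal W_\omega\cap B_R$. By (3.13), (3.16) and (3.18),
$$\mathcal R(\theta)\ge\lambda|b_U|_+^2-o(ER)\ge cER .$$
So the Lipschitz constant of $\mathcal R$ on the open convex set $\mathcal W_\omega\cap B_R$ is at least $cE$. That constant is the essential supremum there of $\|\nabla f(\cdot)-\nabla f(\theta_0)\|$. ∎

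## 4 Implications

Restricting a smoothness assumption to a neighborhood of the initialization does not restore it. Once the radius reaches $R_{\min}$, the gradient has no modulus of continuity on the ball. Weak convexity fails there too, as (3.19) applied to $-\mathcal L$ shows when $\rho\to0$.

The update map $\theta\mapsto\theta-\eta\nabla\mathcal L(\theta)$ has largest jump $\eta$ times the quantity in Theorem 1(i). Hence the local Lipschitz condition proposed in [2, Assumption 1] fails on $B_{R_{\min}}$. By Remark 1, the largest ball around $\theta_0$ on which it holds has radius $(Lm)^{-3/2}$, up to logarithmic factors.

These statements concern the worst point of a ball, for a fixed dataset and a network without biases. They do not assert that training visits the extremal point. We also do not claim that the upper endpoint $R_{\max}$ is optimal.

## 5 Conclusion

Near a Gaussian initialization, the failure of smoothness in a deep ReLU network obeys an exact cube-root law, governed by the depth and the $\ell^3$ norm of the residuals. The same analysis gives the linearization error, the best possible smoothness of a surrogate, and the correct depth exponents in the layerwise bounds.
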